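\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\DP}{\mathfrak{D}_{(\eps,\delta)}}
\newcommand{\rs}{\rho^{\star}}
\newcommand{\sis}{\sigma^{\star}}
\newcommand{\Dhs}{D^{\mathrm{hs}}}

\begin{document}

\title{Tests with Abstention and the Most Informative\\
Differentially Private Pair of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Warsi, Dasgupta and Hayashi that one
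commuting four-dimensional pair of states is the most informative of all
$(\eps,\delta)$-differentially private pairs. For any two error probabilities
that privacy permits, we write down a test on this pair with exactly those
errors: the test either follows the observed symbol or abstains, and it settles
an abstention by a coin toss. The proof needs only one scalar inequality, and
it covers all $\eps\ge0$ and $\delta\in[0,1]$ at once. The associated
divergence bounds and the optimal limits for privatized hypothesis testing and
parameter estimation then follow in a few lines each.
\end{abstract}

\section{Introduction}

A private mechanism forces anyone who tries to identify its input to make
errors. Suppose that a respondent releases one of two quantum states $\rho$ and
$\sigma$, and that an investigator measures the released state in order to
guess which one it is. The pair $(\rho,\sigma)$ is
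$(\eps,\delta)$-differentially private (DP) when
\begin{equation}\label{eq:dp}
\tr[\Lambda\rho]\le e^\eps\tr[\Lambda\sigma]+\delta
\quad\text{and}\quad
\tr[\Lambda\sigma]\le e^\eps\tr[\Lambda\rho]+\delta
\qquad\text{for all }0\preceq\Lambda\preceq\bbI .
\end{equation}
We write $\DP$ for the class of these pairs. The inequalities \eqref{eq:dp}
confine the investigator's two error probabilities to a polygon
$\cR(\eps,\delta)$.

The main theorem of Warsi, Dasgupta and Hayashi \cite{WDH} states that a single
commuting pair $(\rs,\sis)$ in dimension four has the whole of
$\cR(\eps,\delta)$ as its set of achievable errors. This pair therefore
dominates every member of $\DP$ in the hypothesis-testing order, and it
maximizes every Hockey-Stick $f$-divergence over $\DP$. Our purpose is to prove
this theorem, in its full generality, by a simpler argument.

Three approaches are available in the literature. The first is geometric. In
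\cite[Section III]{WDH}, the eight corners of the polygon are listed, a
projector is found for each of them, and convexity fills in the rest. The
optimal type-II error is then computed separately, with three families of tests
for three ranges of the type-I error \cite[Lemma 3]{WDH}.

The second approach is classical simulation. The eigenvalues of $(\rs,\sis)$
form the four-output mechanism of Kairouz, Oh and Viswanath \cite{KOV15,KOV16},
who used Blackwell's theorem \cite{Bla53} to show that it simulates every
classical DP pair. Murtagh and Vadhan \cite[Lemmas 3.4--3.6]{MV16} built an
explicit simulator in two stages, passing through a mechanism with two
different values of $\delta$. A related decomposition of a DP pair into a
purely private part and a remainder is given in \cite[Section 4.3]{Ste22}.
These results concern arbitrary output alphabets, and they imply the quantum
theorem when applied to the outcome of one test at a time. They are the closest
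predecessors of our proof.

The third approach is dual. Shi and Wang \cite[Theorem 11]{SW26} obtain the
sharp Hockey-Stick bound from a nonnegative combination of two privacy
inequalities; see also the classical interpolation method of \cite{DGKKM22}.
This is a quick way to bound divergences. To recover the achievable errors from
such bounds, however, one needs the convex duality between Hockey-Stick
divergences and testing regions \cite{BG17}, \cite[Appendix F]{Gou26}.

Our starting point is that only binary tests have to be simulated, and that
this becomes easy if the investigator is first allowed to abstain. Given target
errors $\alpha$ and $\beta$, we use a rule that treats the two hypotheses
symmetrically, is wrong with probability at most $\min\{\alpha,\beta\}$, and is
right more often than wrong by exactly $1-\alpha-\beta$. Its probability of
abstaining is then precisely what is needed to raise the two errors to $\alpha$
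and $\beta$. No extreme point, optimal test, separating hyperplane or
comparison theorem enters the argument. Abstention plays a role similar to that
of the erasure symbol which Ghazi and Issa \cite{GI23} add to randomized
response in order to prescribe its total variation.

The paper contains the following.
\begin{itemize}
\item \emph{One construction for the whole privacy region.}
A single formula gives a test for every permitted pair of errors, up to
exchanging the two answers. The values $\eps=0$ and $\delta\in\{0,1\}$, at
which the polygon degenerates, need no separate treatment.
\item \emph{Ordering and divergence bounds.}
We deduce the optimal type-II error and the divergence bounds of \cite{WDH}.
The passage from tests to divergences is standard \cite{BG17}, and we include
its proof.
\item \emph{Privatized inference.}
Since tests are reproduced exactly, the result on mixtures of $\rho$ and
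$\sigma$ follows by linearity. The maximal Fisher information is obtained from
one $f$-divergence bound, without a limiting argument.
\end{itemize}
The theorems and corollaries below are those of \cite{WDH}, and our
contribution lies in the proofs. Table~\ref{tab} compares the two treatments.
We do not revisit the results of \cite[Section VI]{WDH} on private channels.

\begin{table}[h]
\caption{Results of \cite{WDH} and their proofs in the present paper}\label{tab}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{3.6cm}|p{6.2cm}|p{5.2cm}|}
\hline
Result & Proof in \cite{WDH} & Proof here\\
\hline
Region of the extremal pair & Eight corners and convexity (Section III)
& One test with abstention (Theorem~\ref{thm:main})\\
\hline
Optimal type-II error & Three families of tests (Lemmas 2 and 3)
& Read off the region (Corollary~\ref{cor:weakest})\\
\hline
Divergence bounds & Hockey-Stick comparison (Lemma 1, Theorem 1, Corollary 2)
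& Same idea, shortened (Theorem~\ref{thm:order}, Corollary~\ref{cor:div})\\
\hline
Testing between mixtures & Comparison of reparametrized error curves (Theorem 2)
& Linearity (Corollary~\ref{cor:mix})\\
\hline
Maximal Fisher information & Bures metric, fidelity and a limit of measured
R\'enyi divergences (Theorem 3)
& One $f$-divergence (Corollary~\ref{cor:fisher})\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:region} proves the
main theorem, using only Definitions~\ref{def:region} and~\ref{def:order}.
Section~\ref{sec:order} treats divergences, and Section~\ref{sec:inf} treats
testing and estimation under privacy.

\section{Notation, Definitions and Two Facts}\label{sec:not}

Hilbert spaces are finite-dimensional, logarithms are natural, and divergences
may take the value $+\infty$. We write $X_+$ for the positive part of a real
number or Hermitian operator $X$, and we identify probability vectors with
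diagonal states.

\begin{definition}[Tests and characteristic region]\label{def:region}
A test is an operator $0\preceq\Lambda\preceq\bbI$, representing the answer
``$\sigma$''. Its errors on $(\rho,\sigma)$ are
$\alpha_\Lambda:=\tr[\Lambda\rho]$ and
$\beta_\Lambda:=\tr[(\bbI-\Lambda)\sigma]$. The characteristic region
$\cR(\rho,\sigma)$ is the set of all points $(\alpha_\Lambda,\beta_\Lambda)$.
\end{definition}

\begin{definition}[Hypothesis-testing order \cite{BG17,WDH}]\label{def:order}
For $\alpha\in[0,1]$, let
\[
\beta(\alpha|\rho\|\sigma):=\min\{\beta_\Lambda:\alpha_\Lambda\le\alpha\},
\qquad
D_H^\alpha(\rho\|\sigma):=-\log\beta(\alpha|\rho\|\sigma).
\]
We write $(\rho,\sigma)\succeq_Q(\rho',\sigma')$ if
$D_H^\alpha(\rho\|\sigma)\ge D_H^\alpha(\rho'\|\sigma')$ for all
$\alpha\in[0,1]$. As the minimum is attained, this says that for each test on
$(\rho',\sigma')$ there is a test on $(\rho,\sigma)$ with neither error larger.
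\end{definition}

\begin{definition}[Hockey-Stick divergences \cite{HT24}]\label{def:div}
For $\gamma\ge0$, let
$E_\gamma(\rho\|\sigma):=\tr(\rho-\gamma\sigma)_+-(1-\gamma)_+$. Let $\cF$
consist of the convex, twice differentiable functions $f$ on $(0,\infty)$ with
$f(1)=0$. For $f\in\cF$, let
\begin{equation}\label{eq:Df}
D_f(\rho\|\sigma):=\int_1^\infty\Big(f''(\gamma)E_\gamma(\rho\|\sigma)
+\gamma^{-3}f''(1/\gamma)E_\gamma(\sigma\|\rho)\Big)\,d\gamma .
\end{equation}
\end{definition}

\begin{definition}[R\'enyi divergences \cite{HT24}]\label{def:renyi}
For $r\in(0,1)\cup(1,\infty)$, let $f_r(t):=(t^r-1)/(r-1)$ and
\[
\Dhs_r(\rho\|\sigma):=\frac{1}{r-1}\log\big(1+(r-1)D_{f_r}(\rho\|\sigma)\big).
\]
Order $0$ is defined by the limit $r\downarrow0$. The measured R\'enyi
divergence $\check D_r(\rho\|\sigma)$ is the supremum, over all POVMs, of the
classical R\'enyi divergence of order $r$ between the two outcome
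distributions.
\end{definition}

\begin{fact}\label{fact:pos}
For Hermitian $X$, we have $\tr X_+=\max_{0\preceq\Lambda\preceq\bbI}\tr[\Lambda X]$.
\end{fact}
\begin{proof}
In an eigenbasis of $X$, the diagonal entries of $\Lambda$ lie in $[0,1]$. The
best choice is $1$ at the positive eigenvalues and $0$ elsewhere.
\end{proof}

\begin{fact}[\cite{SV16,HT24}]\label{fact:cl}
For probability vectors $p,q$ and $f\in\cF$, we have
$D_f(p\|q)=\sum_iq_if(p_i/q_i)$. Here terms with $p_i=q_i=0$ are omitted, and
terms with one zero entry are defined as limits. In particular,
$\Dhs_r(p\|q)$ is the classical R\'enyi divergence.
\end{fact}
\begin{proof}
For $x,y>0$, Taylor's formula at $1$, with the substitution
$\gamma\mapsto1/\gamma$ when $x<y$, gives
\[
yf(x/y)=f'(1)(x-y)+\int_1^\infty\Big(f''(\gamma)(x-\gamma y)_+
+\gamma^{-3}f''(1/\gamma)(y-\gamma x)_+\Big)\,d\gamma .
\]
This extends to $x=0$ or $y=0$ by monotone convergence. Sum over
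$(x,y)=(p_i,q_i)$; the linear terms cancel.
\end{proof}

\section{Characteristic Region of the Extremal Private Pair}\label{sec:region}

Fix $\eps\ge0$ and $\delta\in[0,1]$, and put
\begin{equation}\label{eq:kb}
k:=e^\eps,\qquad b:=\frac{1-\delta}{k+1},\qquad\text{so that}\qquad
\delta+(k+1)b=1 .
\end{equation}
The extremal pair of \cite{WDH} is
\begin{equation}\label{eq:pair}
\rs:=\diag(\delta,\,kb,\,b,\,0),\qquad \sis:=\diag(0,\,b,\,kb,\,\delta).
\end{equation}
The first two symbols point to $\rs$ and the last two point to $\sis$. The outer
symbols are never misleading, while the inner ones mislead with probability $b$.

\begin{definition}[Privacy region \cite{KOV15,HRF23,WDH}]
The set $\cR(\eps,\delta)$ consists of all $(\alpha,\beta)\in[0,1]^2$ with
\begin{align}
1-\alpha&\le k\beta+\delta, & 1-\beta&\le k\alpha+\delta,\label{eq:low}\\
\alpha&\le k(1-\beta)+\delta, & \beta&\le k(1-\alpha)+\delta.\label{eq:up}
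\end{align}
\end{definition}

At the point $(\alpha_\Lambda,\beta_\Lambda)$, these are the inequalities
\eqref{eq:dp} for $\Lambda$ and for $\bbI-\Lambda$. Hence, by definition,
\begin{equation}\label{eq:iff}
(\rho,\sigma)\in\DP\iff\cR(\rho,\sigma)\subseteq\cR(\eps,\delta).
\end{equation}

\begin{theorem}[Main theorem of \cite{WDH}]\label{thm:main}
For all $\eps\ge0$ and $\delta\in[0,1]$, the pair $(\rs,\sis)$ belongs to $\DP$,
and
\[
\cR(\rs,\sis)=\cR(\eps,\delta).
\]
Consequently, for every $(\rho,\sigma)\in\DP$ and every test $\Lambda$, there is
a test $\Lambda^\star$ with
\begin{equation}\label{eq:sim}
\tr[\Lambda^\star\rs]=\tr[\Lambda\rho],\qquad
\tr[\Lambda^\star\sis]=\tr[\Lambda\sigma].
\end{equation}
In particular, $(\rs,\sis)\succeq_Q(\rho,\sigma)$.
\end{theorem}

\begin{proof}
The pair is private, because $\rs\preceq k\sis+\diag(\delta,0,0,0)$ and
$\sis\preceq k\rs+\diag(0,0,0,\delta)$. By \eqref{eq:iff}, all the assertions
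follow once we find, for each $(\alpha,\beta)\in\cR(\eps,\delta)$, a test on
$(\rs,\sis)$ with these errors. Exchanging the two answers sends
$(\alpha,\beta)$ to $(1-\alpha,1-\beta)$ and swaps \eqref{eq:low} with
\eqref{eq:up}, so we may assume $\alpha+\beta\le1$.

Let $m:=\min\{\alpha,\beta,b\}$. Then
\begin{equation}\label{eq:key}
0\le1-\alpha-\beta\le\delta+(k-1)m .
\end{equation}
Indeed, for $m=\beta$ or $m=\alpha$ the upper bound is \eqref{eq:low}, and for
$m=b$ it reads $\alpha+\beta\ge2b$ by \eqref{eq:kb}. Using \eqref{eq:key} and
$m\le b$, choose $u,v\in[0,1]$ with
\[
u\big(\delta+(k-1)m\big)=1-\alpha-\beta,\qquad vb=um .
\]
Consider the measurement
\[
A:=\diag(u,v,0,0),\qquad B:=\diag(0,0,v,u),\qquad C:=\bbI-A-B,
\]
whose outcomes mean ``$\rs$'', ``$\sis$'' and ``abstain''. On either state it is
wrong with probability $vb=um$, and right with probability
$u\delta+kvb=1-\alpha-\beta+um$. It therefore abstains with probability
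\[
\tr[C\rs]=\tr[C\sis]=(\alpha-um)+(\beta-um).
\]
Both summands are nonnegative, so they are fractions $c$ and $1-c$ of their sum
for some $c\in[0,1]$. The test $\Lambda^\star:=B+cC$, for which
$\bbI-\Lambda^\star=A+(1-c)C$, has errors
\[
\tr[\Lambda^\star\rs]=um+(\alpha-um)=\alpha,\qquad
\tr[(\bbI-\Lambda^\star)\sis]=um+(\beta-um)=\beta .\qedhere
\]
\end{proof}

\begin{remark}
For $0<\delta<1$, the test-by-test simulation \eqref{eq:sim} cannot in general
come from a channel. Two distinct pure states $\rho,\sigma$ with
$\frac12\|\rho-\sigma\|_1\le\delta$ form a pair in $\DP$. If a positive
trace-preserving map sent $(\rs,\sis)$ to $(\rho,\sigma)$, it would send
$\diag(0,1,0,0)$ to a state $\omega$ with $b\omega\preceq\rho$ and
$b\omega\preceq\sigma$. As $b>0$, purity would force $\rho=\omega=\sigma$.
\end{remark}

\section{Information Ordering and Divergence Bounds}\label{sec:order}

\subsection{From tests to divergences}

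The next statement concerns arbitrary pairs of states and contains
\cite[Lemma 1 and Theorem 1]{WDH}. Its Hockey-Stick part goes back to
\cite{BG17}.

\begin{theorem}\label{thm:order}
Let $(\rho,\sigma)\succeq_Q(\rho',\sigma')$. Then
$\bbD(\rho\|\sigma)\ge\bbD(\rho'\|\sigma')$ whenever $\bbD$ is $E_\gamma$ with
$\gamma\ge0$, or $D_f$ with $f\in\cF$, or $\Dhs_r$ with
$r\in[0,1)\cup(1,\infty)$. If $\rho$ and $\sigma$ commute, the same holds for
$\bbD=\check D_r$.
\end{theorem}

\begin{proof}
By Fact~\ref{fact:pos},
\[
\tr(\rho-\gamma\sigma)_+=\max_\Lambda\,(1-\alpha_\Lambda-\gamma\beta_\Lambda),
\qquad
\tr(\sigma-\gamma\rho)_+=\max_\Lambda\,(1-\beta_\Lambda-\gamma\alpha_\Lambda).
\]
Both objectives are nonincreasing in the two errors, so
Definition~\ref{def:order} gives the claim for $E_\gamma$, in both orders of its
arguments. The claim for $D_f$ follows because the weights in \eqref{eq:Df} are
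nonnegative. For $r>0$, the quantity $\Dhs_r$ is an increasing function of
$D_{f_r}$, and the case $r=0$ follows in the limit.

Now let $\rho$ and $\sigma$ commute, and let $p,q$ be the outcome distributions
of a POVM on $\rho',\sigma'$. Then
\[
\Dhs_r(p\|q)\overset{(a)}{\le}\Dhs_r(\rho\|\sigma)
\overset{(b)}{\le}\check D_r(\rho\|\sigma),
\]
where $(a)$ holds because a test on the outcome is also a test on
$(\rho',\sigma')$, so that $(\rho,\sigma)\succeq_Q(p,q)$, and $(b)$ follows from
Fact~\ref{fact:cl} by measuring in a common eigenbasis. By Fact~\ref{fact:cl}
again, the supremum of the left-hand side over POVMs is
$\check D_r(\rho'\|\sigma')$.
\end{proof}

\subsection{The most informative private pair}

Let $\varphi(\alpha):=\max\{0,\;1-\delta-k\alpha,\;(1-\delta-\alpha)/k\}$. The
optimal type-II error of the extremal pair can now be read off from its region.

\begin{corollary}[{\cite[Lemmas 2 and 3, Corollary 1]{WDH}}]\label{cor:weakest}
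For all $\alpha\in[0,1]$, we have $D_H^\alpha(\rs\|\sis)=-\log\varphi(\alpha)$.
Moreover, $(\rho,\sigma)\in\DP$ if and only if
$(\rs,\sis)\succeq_Q(\rho,\sigma)$.
\end{corollary}

\begin{proof}
On $[0,1]^2$, condition \eqref{eq:low} says that $\beta\ge\varphi(\alpha)$. The
point $(\alpha,\varphi(\alpha))$ also satisfies \eqref{eq:up}, since
$\varphi(\alpha)\le1-\alpha$. As $\varphi$ is nonincreasing,
Theorem~\ref{thm:main} gives $\beta(\alpha|\rs\|\sis)=\varphi(\alpha)$.

If $(\rs,\sis)\succeq_Q(\rho,\sigma)$, then every test on $(\rho,\sigma)$ has
$\beta_\Lambda\ge\varphi(\alpha_\Lambda)$, which is \eqref{eq:low}. Applying
this to $\bbI-\Lambda$ gives \eqref{eq:up}, so $(\rho,\sigma)\in\DP$. The other
implication is part of Theorem~\ref{thm:main}.
\end{proof}

Since $\rs$ and $\sis$ commute, Theorems~\ref{thm:main} and~\ref{thm:order}
together give the divergence bounds.

\begin{corollary}[{\cite[Corollary 2]{WDH}}]\label{cor:div}
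For each $\bbD\in\{E_\gamma,D_f,\Dhs_r,\check D_r\}$, with parameters as in
Theorem~\ref{thm:order},
\[
\max_{(\rho,\sigma)\in\DP}\bbD(\rho\|\sigma)=\bbD(\rs\|\sis).
\]
\end{corollary}

\section{Parameter Inference under Privacy}\label{sec:inf}

Suppose that the respondent releases $\rho$ with an unknown probability
$\theta$, and $\sigma$ otherwise. The investigator then receives
$\rho_\theta:=\theta\rho+(1-\theta)\sigma$. For the extremal pair we write
$\rs_\theta:=\theta\rs+(1-\theta)\sis$.

\subsection{Testing between two parameter values}

\begin{corollary}[{\cite[Theorem 2, Corollary 5]{WDH}}]\label{cor:mix}
For all $\theta_0,\theta_1\in[0,1]$ and each
$\bbD\in\{D_H^\alpha,E_\gamma,D_f,\Dhs_r,\check D_r\}$,
\[
\max_{(\rho,\sigma)\in\DP}\bbD(\rho_{\theta_1}\|\rho_{\theta_0})
=\bbD(\rs_{\theta_1}\|\rs_{\theta_0}).
\]
\end{corollary}

\begin{proof}
By linearity, \eqref{eq:sim} gives
$\tr[\Lambda^\star\rs_\theta]=\tr[\Lambda\rho_\theta]$ for every $\theta$. Hence
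$(\rs_{\theta_1},\rs_{\theta_0})\succeq_Q(\rho_{\theta_1},\rho_{\theta_0})$.
This is the bound for $D_H^\alpha$, and Theorem~\ref{thm:order} gives the
others. Equality is attained because $(\rs,\sis)\in\DP$.
\end{proof}

Umegaki's relative entropy is included, since it equals $D_f$ for
$f(t)=t\log t$ \cite{Fre23}, \cite[Corollary 2.3]{HT24}. This identity is not
used in any of our proofs.

\subsection{Estimating the parameter}

For $\theta\in(0,1)$, a symmetric logarithmic derivative (SLD) is a Hermitian
solution $L$ of
\begin{equation}\label{eq:sld}
\tfrac12(L\rho_\theta+\rho_\theta L)=\rho-\sigma .
\end{equation}
One exists because the support of $\rho_\theta$ contains those of $\rho$ and
$\sigma$. The SLD Fisher information is $J_\theta:=\tr[L^2\rho_\theta]$. We
evaluate it by the familiar device of measuring in an eigenbasis of $L$
\cite{BC94}.

\begin{corollary}[{\cite[Theorem 3]{WDH}}]\label{cor:fisher}
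For every $\theta\in(0,1)$,
\[
\max_{(\rho,\sigma)\in\DP}J_\theta
=\frac{\delta}{\theta(1-\theta)}
+\frac{(1-\delta)(k-1)^2}{k+(k-1)^2\theta(1-\theta)},
\]
and $(\rs,\sis)$ attains the maximum.
\end{corollary}

\begin{proof}
Let $g(t):=(t-1)^2/(\theta t+1-\theta)$. Since
$g''(t)=2/(\theta t+1-\theta)^3$, we have $g\in\cF$. Let $\ell_i$ be the
eigenvalues of $L$, let $p,q$ be the diagonals of $\rho,\sigma$ in a
corresponding orthonormal eigenbasis, and put $w_i:=\theta p_i+(1-\theta)q_i$.
Then
\[
J_\theta=\sum_i\ell_i^2w_i
\overset{(a)}{=}\sum_{i:\,w_i>0}\frac{(p_i-q_i)^2}{w_i}
\overset{(b)}{=}D_g(p\|q)
\overset{(c)}{\le}D_g(\rs\|\sis),
\]
where $(a)$ uses the diagonal entries $\ell_iw_i=p_i-q_i$ of \eqref{eq:sld},
$(b)$ is Fact~\ref{fact:cl}, and $(c)$ is Corollary~\ref{cor:div} for the pair
$(p,q)$, which inherits \eqref{eq:dp} from $(\rho,\sigma)$. For $(\rs,\sis)$ we
can take $L$ diagonal, and then $(c)$ is an equality. Finally, by
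\eqref{eq:pair},
\[
D_g(\rs\|\sis)=\frac\delta\theta+\frac\delta{1-\theta}
+\frac{b(k-1)^2}{1+\theta(k-1)}+\frac{b(k-1)^2}{k-\theta(k-1)} .
\]
The last two denominators have sum $k+1$ and product
$k+(k-1)^2\theta(1-\theta)$. Together with $(k+1)b=1-\delta$, this gives the
stated value.
\end{proof}

\section{Conclusion}

The extremality of the four-dimensional private pair comes down to the scalar
inequality \eqref{eq:key}. That inequality provides a symmetric rule with
abstention, and a biased coin turns the rule into a test with the prescribed
errors. Every test on a private pair is thus reproduced exactly on the extremal
pair, which is enough to recover the divergence, testing and estimation limits
of \cite[Sections IV and V]{WDH} stated above.

\end{document}
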